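# Distributed Weighted Least-squares Estimation with Changing Noise Variances: Stability of Scalar Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the distributed weighted least-squares (WLS) algorithm, or Gaussian belief propagation, on a connected network of scalar variables with edge measurements and at least one self measurement. It is known to converge for every fixed choice of noise variances. We ask what happens if the nodes revise the variances while it runs. We first prove that it is stable under all bounded revisions if and only if the graph has at most one cycle or the measurement gains multiply to $\pm1$ around every cycle. On every other network, some periodic revision makes the estimates diverge exponentially, even though the two ends of each edge always agree on its variance. We then show that relative changes of up to $\sqrt{(1-\rho)/(1+\rho)}$ never cause instability, where $\rho$ is the known bound on the convergence rate, and that no larger function of $\rho$ has this property. Finally, for a network with at least two cycles, we bound the rate of divergence by a formula that is exact over its finite covers.

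## 1 Introduction

Distributed WLS estimation lets each node of a large network estimate its own state by exchanging messages with its neighbours. Yang, Zhang and Fu [1] studied the algorithm of Marelli and Fu [2] for networks with self and edge measurements, and identified it with Gaussian belief propagation (BP) [3]. For scalar variables they proved that the information matrix is generalised diagonally dominant. Convergence on every connected graph with a self measurement then follows from [4], and a rate bound $\rho(\bar\Omega)$ from [5].

It is stressed in [1] that the optimality of the estimate depends on accurate noise variances. In practice these are often revised during the run. For example, robust versions of Gaussian BP rescale the variance of a measurement according to its current residual [6]. Each revised problem is again covered by [1], but the scaling that makes it diagonally dominant depends on the variances. *Our question is whether an algorithm that converges for every choice of the variances remains stable when the choice keeps changing.*

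The convergence results that we know of keep the model fixed. This includes those for asynchronous updates [7] and for vector variables [8, 9]. The closest results for changing weights concern consensus under switching [10], where every update is an average. Here the updates are averages only if the gains are balanced. Our contributions, all for scalar variables, are the following.

- We determine exactly which networks are stable under all bounded changes of the variances (Theorem 1). Two cycles and one miscalibrated gain are enough for divergence.
- We find the largest change that can be tolerated by all networks with a given value of $\rho(\bar\Omega)$ (Theorem 2).
- We bound the rate of divergence, and show that the bound is approached on finite covers of the network (Theorem 3).

The stability statements allow the two ends of an edge to use different variances. The divergence statements hold even when they use the same one.

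## 2 Problem Formulation

Let $\mathcal G$ be a simple graph with $n\ge2$ nodes and $p$ edges. Node $i$ has a state $x_i\in\mathbb R$. The self and edge measurements are
$$z_i=A_ix_i+v_i,\qquad z_e=B_{ij}x_i+B_{ji}x_j+v_e\quad(e=\{i,j\}),\tag{1}$$
with nominal noise variances $R_i,R_e>0$. A node with $A_i\ne0$ is an *anchor*.

**Assumption 1.** The graph is connected, it has an anchor, and $B_{ij}B_{ji}\neq0$ on every edge.

This assumption is in force throughout. Put $a_i=A_i^2/R_i$. The nominal information matrix $\Psi$ has entries $\Psi_{ii}=a_i+\sum_jB_{ij}^2/R_{\{i,j\}}$ and $\Psi_{ij}=B_{ij}B_{ji}/R_{\{i,j\}}$. As in [1], $\bar\Omega$ has zero diagonal and off-diagonal entries $|\Psi_{ij}|/\Psi_{ii}$. We write $\rho(\cdot)$ for the spectral radius and $\|\cdot\|$ for the maximum norm and the matrix norm it induces.

Each edge gives two *arcs*, $e=(i\to j)$ and its reverse $\bar e$. We write $f\prec e$ if $f$ ends at $i$ and $f\ne\bar e$. A *walk* is a sequence of arcs $f_1\prec f_2\prec\cdots\prec f_k$, so walks never backtrack. The *gain* of $e=(i\to j)$ is
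$$\gamma_e=-B_{ij}/B_{ji}.$$
The gain $\gamma(\pi)$ of a walk $\pi$ is the product of the gains of its arcs. Note that $\gamma_{\bar e}=1/\gamma_e$.

**Definition 1.** The network is *balanced* if every cycle has gain $\pm1$. Equivalently, there are $h_i>0$ with $|\gamma_{(i\to j)}|=h_j/h_i$ on every arc.

Networks of relative measurements $x_i-x_j$ are balanced. An error in a single gain on a cycle destroys the balance.

**Definition 2.** A *schedule* specifies the variances $R_i(t)>0$ and $R_e(t)>0$ used at each iteration $t\ge0$, for every node $i$ and arc $e$. It is *agreed* if $R_e(t)=R_{\bar e}(t)$ for all $e$ and $t$. It has *spread* at most $K$ if, for some $c>0$, every variance lies between $c$ and $cK$ times its nominal value. It is *bounded* if its spread is finite.

Let $\hat x(t)$ be the output of Algorithm 1 below.

**Definition 3.** The network is *$K$-stable* if there are $C>0$ and $r<1$ such that
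$$\|\hat x(t)-x\|\le C\big(r^t\|x\|+\|v\|\big)\tag{2}$$
for all $t,x,v$ and all schedules of spread at most $K$. A schedule *diverges at rate* $r>1$ if $\limsup_t\|\hat x(t)\|^{1/t}\ge r$ for every measurement vector $z$ outside a proper subspace.

For a given schedule, $\hat x(t)$ is linear in $z$. To prove divergence it therefore suffices to exhibit one such $z$.

**Remark 1.** The bound (2) is uniform over schedules. It thus applies to any data-dependent reweighting rule whose variances are clipped to spread $K$.

## 3 Main Results

We first state the algorithm and derive its error dynamics. We then treat arbitrary changes, limited changes and the rate of divergence.

**Distributed WLS Algorithm**

> **Algorithm 1** (distributed WLS with a schedule of variances)
>
> - **Initialization:** For each arc $e=(i\to j)$, set $P_e(0)=B_{ji}^2/R_e(0)$ and $\eta_e(0)=B_{ji}z_e/R_e(0)$.
> - **Main loop:** For $t\ge1$ and each $e=(i\to j)$, node $i$ computes
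> $$Q_e(t)=\frac{A_i^2}{R_i(t)}+\sum_{f\prec e}P_f(t-1),\qquad \xi_e(t)=\frac{A_iz_i}{R_i(t)}+\sum_{f\prec e}\eta_f(t-1).\tag{3}$$
> With $\theta_e(t)=B_{ij}^2/\big(B_{ij}^2+R_e(t)Q_e(t)\big)$, it sends to node $j$
> $$P_e(t)=\frac{\theta_e(t)Q_e(t)}{\gamma_e^2},\qquad \eta_e(t)=\frac{P_e(t)z_e}{B_{ji}}+\frac{\theta_e(t)\xi_e(t)}{\gamma_e}.\tag{4}$$
> - **Output:** For $t\ge0$, with sums over the arcs ending at $j$,
> $$\hat x_j(t)=\frac{A_jz_j/R_j(t)+\sum_e\eta_e(t)}{A_j^2/R_j(t)+\sum_eP_e(t)}.\tag{5}$$

This is the factor form of Gaussian BP used in [9]. For the nominal variances it gives the same estimates as the two algorithms in [1], whose messages $P_{i\to j}$ and $P_{i\to j}\mu_{i\to j}$ are $P_e$ and $\eta_e-B_{ji}z_e/R_e$. We use this form because, with exact data, correct messages stay correct when a variance changes.

The denominator in (5) is positive, since a shortest path from an anchor to $j$, or its last $t+1$ arcs, delivers positive information. Multiplying all variances by one constant does not change $\hat x(t)$. Also $P_e(t)\le B_{ji}^2/R_e(t)$, and $\eta_e(t)=0$ whenever $P_e(t)=0$.

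Define the message error $y_e(t)=\eta_e(t)/P_e(t)-x_j$, with $y_e(t)=0$ if $P_e(t)=0$. Initially $y_e(0)=v_e/B_{ji}-\gamma_ex_i$. Substituting (1) into (3) and (4) gives
$$y(t)=T(t)y(t-1)+O(\|v\|),\qquad T_{ef}(t)=\gamma_e\frac{P_f(t-1)}{Q_e(t)}\quad(f\prec e).\tag{6}$$
The other entries of $T(t)$ are zero, as are the rows with $Q_e(t)=0$. The norm of $T(t)$ and the implied constant are bounded independently of the schedule. The error $\hat x_j(t)-x_j$ is a convex combination of the incoming $y_e(t)$ and, at an anchor, $v_j/A_j$.

For $v=0$, the weighted errors $u_e=P_ey_e$ satisfy
$$u_e(t)=\theta_e(t)\gamma_e^{-1}\sum_{f\prec e}u_f(t-1).\tag{7}$$

Call an arc *fed* if it is the last arc of a walk that starts at an anchor, and *idle* otherwise.

**Lemma 1.** (a) The last arc of a walk with at least $n$ arcs is fed.

(b) If $e$ is idle and $t\ge n-1$, then $P_e(t)=0$.

(c) If $e$ is fed and $t\ge2p$, then $Q_e(t)\ge c$. Here $c>0$ depends only on the coefficients and on upper bounds for the self variances and for the edge variances at iterations $t-2p+1,\dots,t-1$.

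*Proof.* (a) Let $e=(i\to j)$ be that arc. If an anchor can reach $i$ without using $\{i,j\}$, then $e$ is fed. Otherwise $\{i,j\}$ is a bridge and the anchors lie on the side of $j$. The side of $i$ contains a cycle, since otherwise a walk ending in $e$ would have at most $n-1$ arcs. A walk from an anchor can cross the bridge, go round that cycle and return through $e$.

(b) If $P_e(t)>0$, then by (3) and (4) either $e$ is fed or it ends a walk with $t+1$ arcs. Now apply (a).

(c) A shortest walk $f_1,\dots,f_k=e$ from an anchor repeats no arc, so $k\le2p$. The anchor's own term bounds $Q_{f_1}(t-k+1)$ from below. By (4), $P_f$ increases with $Q_f$ and decreases with the variance, and by (3), $Q_{f_{s+1}}$ is at least the preceding $P_{f_s}$. The lower bound therefore propagates along the walk. ∎

For real $s$, let $N_s$ be the matrix indexed by arcs with $(N_s)_{ef}=|\gamma_e|^s$ if $f\prec e$, and zero otherwise. The case $q=2$ of the next lemma is related to the argument for a single cycle with fixed variances in [8, 9].

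**Lemma 2.** For $K\ge1$ and $q\ge2$ there are $C,c>0$ such that, for every schedule of spread at most $K$, every $t\ge2p$ and every $k\ge1$,
$$\|T(t+k)\cdots T(t+1)\|^q\le C(1-c)^k\|N_{q-2}^k\|.\tag{8}$$

*Proof.* Rescale the schedule so that its variances lie between $1/K$ and $1$ times the nominal ones. Let $\phi'=T(t+1)\phi$. The weights $P_f(t)/Q_e(t+1)$, $f\prec e$, have sum at most one. Jensen's inequality and (4) give
$$P_e(t+1)|\phi'_e|^q\le\theta_e(t+1)\,|\gamma_e|^{q-2}\sum_{f\prec e}P_f(t)|\phi_f|^q .$$
By Lemma 1, $\phi'_e=0$ on idle arcs. On fed arcs, $\theta_e\le1-c$ and $P_e$ is bounded above and away from zero. Iterating the inequality proves (8). ∎

**Stability under Arbitrary Changes**

To produce divergence, we make a few edges very precise at each iteration and the others very imprecise. This steers the messages along chosen walks.

A *gate sequence* is a list of edge sets $F_1,\dots,F_L$ together with arcs $e_{-1}\prec e_0\prec e_1$. We require that $F_1$, $F_{L-1}$ and $F_L$ consist of the single edges underlying $e_1$, $e_{-1}$ and $e_0$, respectively. A walk $f_1,\dots,f_k$ with $e_0\prec f_1$ and $k\le L$ is *admitted* if the edge of $f_s$ lies in $F_s$ for every $s$.

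The edges of $e_{-1}$ and $e_0$ share only one node, so every admitted walk of length $L$ ends with $e_{-1},e_0$. Summing over these walks, define
$$\lambda=\sum_\pi\gamma(\pi)^{-2},\qquad \mu=\sum_\pi\gamma(\pi)^{-1}.$$
With perfect steering, one pass would multiply the information on $e_0$ by $\lambda$ and its error by $\mu/\lambda$.

**Lemma 3.** Suppose a gate sequence has $\lambda>1$, and let $1<r<(|\mu|/\lambda)^{1/L}$. Then some periodic agreed schedule, with the self variances kept nominal, diverges at rate $r$.

*Proof.* Repeating the sequence $k$ times replaces $(L,\lambda,\mu)$ by $(kL,\lambda^k,\mu^k)$. We may therefore assume
$$L\ge2p+1,\qquad\lambda\ge2,\qquad|\mu|/(1+\lambda)>r^L.$$

Write $e_0=(i\to j)$ and let $0<\zeta\le\varepsilon<1$. Divide the nominal self variances by $\varepsilon$; a common rescaling undoes this at the end. At times $t\equiv s\pmod L$, with $1\le s\le L$, call the edges in $F_s$ *open* and the others *closed*. Assign the following variances:

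- open edges get $\varepsilon$ for $s<L$, and $B_{ji}^2$ for $s=L$;
- closed edges get $1/\varepsilon$ for $s\le L-2$, and $1/\zeta$ for $s=L-1,L$.

Constants in $O(\cdot)$ below do not depend on $\varepsilon$, $\zeta$ or time.

*The information.* We claim that, for small $\varepsilon$, $P_{e_0}(t_0)\in[\tfrac13,1]$ at every multiple $t_0$ of $L$. It equals $1$ at $t_0=0$. Suppose the claim holds at $t_0$.

All messages $P_f(t_0)$ are $O(1)$. By (3) and (4), all $P_f$ and $Q_f$ stay $O(1)$ for the next $L$ iterations. Hence open arcs have $\theta_f=1-O(\varepsilon)$ for $s<L$, while closed arcs have $P_f=O(\varepsilon)$. The arc $\bar e_0$ precedes no arc that is open at $s=1$. Induction on $s$ now gives, for $1\le s<L$,
$$P_f(t_0+s)=P_{e_0}(t_0)\sum_\pi\gamma(\pi)^{-2}+O(\varepsilon),\tag{9}$$
where $\pi$ runs over the admitted walks of length $s$ ending in $f$. At time $t_0+L$ we obtain
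$$\theta_{e_0}=\frac1{1+X},\qquad P_{e_0}=\frac X{1+X},\qquad X=\lambda P_{e_0}(t_0)+O(\varepsilon).$$
Since $\frac23-O(\varepsilon)\le X\le\lambda+O(\varepsilon)$, the claim follows. We also get $\theta_{e_0}\ge1/(1+\lambda)-O(\varepsilon)$.

*The errors.* Take $v=0$. By (7), $u(t_0+L)=Mu(t_0)$, where $M$ may depend on $t_0$. The entry $M_{ef}$ is the sum, over walks $f=f_0,f_1,\dots,f_L=e$, of
$$\prod_{s=1}^L\theta_{f_s}(t_0+s)\,\gamma_{f_s}^{-1}.$$
In particular all entries are $O(1)$.

Consider $M_{e_0e_0}$. The admitted walks contribute $\theta_{e_0}(t_0+L)(\mu+O(\varepsilon))$. Any other walk from $e_0$ has a first closed arc. By (9) and the claim, $Q$ is bounded away from zero on that arc, so its $\theta$ is $O(\varepsilon)$. Thus
$$|M_{e_0e_0}|\ge|\mu|/(1+\lambda)-O(\varepsilon).$$

Now consider a walk contributing to a row $e\ne e_0$. By Lemma 1(a), its arc $f_{L-1}$ is fed. By Lemma 1(c), $Q_{f_{L-1}}(t_0+L-1)$ has a positive lower bound that depends on $\varepsilon$ but not on $\zeta$. If $f_{L-1}$ is closed, its $\theta$ is therefore at most a multiple of $\zeta$. If it is open, then $P_{f_{L-1}}$, and hence $Q_e(t_0+L)$, has such a lower bound too. In that case $e$ is closed, because $e\neq e_0$, and its $\theta$ is at most a multiple of $\zeta$. So $|M_{ef}|\le C_\varepsilon\zeta$ for all $e\ne e_0$ and all $f$.

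Choose $\varepsilon$ small, and then $\zeta$ small. These estimates show that $M$ preserves the set
$$\{u:\ |u_f|\le\varepsilon|u_{e_0}|\text{ for all }f\ne e_0\},$$
and that on this set it multiplies $|u_{e_0}|$ by at least $r^L$.

Let $x$ be the unit vector at node $i$. Then $u_{e_0}(0)=-\gamma_{e_0}$, $u_{\bar e_0}(0)=0$, and the other entries of $u(0)$ are $O(\zeta)$. So $u(0)$ lies in the set. At time $kL$, the error $\hat x_j-x_j$ is the sum of the incoming $u_e$, which is dominated by $u_{e_0}$, divided by a bounded denominator. It is therefore at least a positive multiple of $r^{kL}$ in modulus. ∎

We can now answer the question of the introduction.

**Theorem 1.** (i) If $\mathcal G$ has at most one cycle, or the network is balanced, then the network is $K$-stable for every $K$.

(ii) Otherwise, some periodic agreed schedule, with the self variances kept nominal, diverges at a rate $r>1$.

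*Proof.* (i) By (6), it suffices to show that $\|T(t+k)\cdots T(t+1)\|$ decays exponentially in $k$, uniformly over $t\ge2p$ and the schedule. If $\mathcal G$ has at most one cycle, then $\rho(N_0)\le1$, and Lemma 2 with $q=2$ applies.

Suppose the network is balanced. Scale each arc coordinate by the number $h_j$ of Definition 1 at its end node. This turns the entries $|T_{ef}(t)|$ into $P_f(t-1)/Q_e(t)$. Regard these as the transition probabilities of a chain that runs backwards along walks and is absorbed with the remaining probability.

From a fed arc, the chain can follow the walk in the proof of Lemma 1(c) and be absorbed at the anchor. This takes at most $2p$ steps, and its probability is bounded below in terms of $K$ and the network. The rows of idle arcs vanish. Hence every product of $2p$ consecutive matrices contracts by a uniform factor in the scaled norm.

(ii) Choose an oriented cycle $\mathcal C$ with gain $g$, where $|g|>1$. We first find a walk $W$ from a node $o$ of $\mathcal C$ back to $o$ whose first and last edges are not on $\mathcal C$.

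Delete leaves repeatedly. The remaining graph, the *core*, is connected, has minimum degree at least two, and is larger than $\mathcal C$. So some core edge outside $\mathcal C$ meets $\mathcal C$ at a node $o$. Start along it and continue in the core until $\mathcal C$ is reached or a node is repeated. There are three cases.

- If the walk reaches $o$, stop.
- If it reaches another node of $\mathcal C$, go once round $\mathcal C$ and retrace the path to $o$.
- If it repeats a node outside $\mathcal C$, retrace the initial segment from that node to $o$.

Each case gives the required $W$. Let $\omega=\gamma(W)$.

To *follow* a walk, we use its edges as successive one-edge gates. To *split*, we use the whole edge set of $\mathcal C$ as the gate for $|\mathcal C|$ steps. After $W$, a split admits exactly the two trips round $\mathcal C$, with gains $g$ and $1/g$.

Form a gate sequence as follows. Follow $W$ and split, $m$ times in succession. Then follow $W$ once more, and follow $k\ne0$ turns of $\mathcal C$, where negative $k$ means the reverse direction. This gives
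$$\lambda=\frac{(g^2+g^{-2})^m}{\omega^{2m+2}g^{2k}},\qquad\mu=\frac{(g+g^{-1})^m}{\omega^{m+1}g^{k}},\qquad\frac{\mu^2}{\lambda}=\Big(1+\frac2{g^2+g^{-2}}\Big)^m .$$
Choose $m$ so that $\mu^2/\lambda>g^4$. Two consecutive integers $k$ give $1<\lambda\le g^4$, and one of them is nonzero. For that $k$ we have $\mu^2/\lambda^2>1$, and Lemma 3 applies. ∎

**Remark 2.** The cause of divergence is double counting, a familiar hazard in data fusion [11]. A split makes a message more confident without reducing its error correspondingly. The unbalanced cycle then converts the surplus confidence into a larger error. The instability belongs to the algorithm: for agreed schedules of given spread, gradient descent with a small fixed step is stable, because the information matrices are symmetric with uniformly bounded positive spectra.

**Tolerance to Limited Changes**

The schedules above have a large spread. The next result gives the exact spread that $\rho(\bar\Omega)$ can guarantee.

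**Theorem 2.** Let $K>1$ and $\rho_K=2K/(1+K^2)$.

(i) If $\rho(\bar\Omega)\le\rho_K$, the network is $K$-stable. If the inequality is strict, (2) holds with
$$r=1-\frac{1-\rho(\bar\Omega)/\rho_K}{K+1}.$$

(ii) For every $\rho_0\in(\rho_K,1)$, there is a network with $\rho(\bar\Omega)=\rho_0$ on which an agreed schedule of period two and spread $K$ diverges. Every node of this network is an anchor.

*Proof.* (i) Rescale so that every inverse variance is between $1$ and $K$ times its nominal value. For independent multipliers $\kappa_i,\kappa_{ij}\in[1,K]$, define
$$D_i'=\kappa_ia_i+\sum_j\frac{\kappa_{ij}B_{ij}^2}{R_{\{i,j\}}},\qquad\Omega'_{ij}=\frac{\kappa_{ij}|\Psi_{ij}|}{D'_i}\quad(j\ne i),\qquad\Omega'_{ii}=0.$$
These matrices form a compact family of irreducible nonnegative matrices whose rows vary independently.

Following a standard argument for such families [12], take a member with the largest spectral radius $\rho^*$, and let $h>0$ be its Perron vector. Then
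$$\Omega'h\le\rho^*h\quad\text{for every member }\Omega'.\tag{10}$$
Otherwise, replacing one row of the maximiser would increase its spectral radius.

We now bound $\rho^*$. For an edge $e=\{i,j\}$, put $U=|B_{ij}|h_i$ and $V=|B_{ji}|h_j$, with the ends named so that $U\ge V$. For the maximiser, the eigenvalue equation gives
$$(1-\rho^*)\sum_iD_i'h_i^2=\sum_i\kappa_ia_ih_i^2+\sum_e\frac{(U-V)(\kappa_{ij}U-\kappa_{ji}V)}{R_e}.$$
Each numerator in the last sum is at least
$$(U-V)(U-KV)=\frac K{K+1}\Big(U^2+V^2-\frac{2UV}{\rho_K}\Big)+\frac{(U-KV)^2}{K+1}.$$
The Rayleigh principle gives $\sum_e2UV/R_e\le\rho(\bar\Omega)\sum_i\Psi_{ii}h_i^2$. Therefore
$$(1-\rho^*)\sum_iD_i'h_i^2\ge\frac1{K+1}\sum_ia_ih_i^2+\frac K{K+1}\Big(1-\frac{\rho(\bar\Omega)}{\rho_K}\Big)\sum_i\Psi_{ii}h_i^2>0.$$
So $\rho^*<1$. Since $D_i'\le K\Psi_{ii}$, we also get $\rho^*\le r$ for the stated $r$.

It remains to pass from (10) to (2). We use the computation tree of [3]. Its nodes are the walks of at most $t+1$ arcs that end at $j$, and each is a copy of the node at which it starts. The root is the empty walk.

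An edge between depths $k+1$ and $k$ carries the measurement of its arc $e$, with variance $R_e(t-k)$. Each node of depth at most $t$ carries its self measurement, with the variance used for it in (3) or (5). The states at depth $t+1$ are fixed at zero. Eliminating variables from the leaves reproduces (3)–(5). So $\hat x_j(t)$ is the root value of the WLS solution on this tree.

At a tree node, divide the absolute error of this solution by the corresponding $h_i$. Let $Y_k$ be the largest such ratio over depths at most $k$. At each node of depth at most $t$, the moduli of the normalised coefficients in the normal equation form a row of some $\Omega'$. By (10),
$$Y_k\le\rho^*Y_{k+1}+C\|v\|\qquad(0\le k\le t).$$
If $Y_{t+1}=Y_t$, this gives $Y_0\le Y_t\le C\|v\|/(1-\rho^*)$. Otherwise $Y_{t+1}\le\max_i|x_i|/h_i$, and we iterate the inequality. Either way (2) holds with rate $\rho^*$.

(ii) Take four layers of $d$ nodes, indexed modulo 4. Join each node $i$ of layer $s$ to each node $j$ of layer $s+1$ by a measurement of $x_j-gx_i$. Set all $A_i$ and all nominal variances to one. Then
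$$\rho(\bar\Omega)=\frac{2dg}{1+d(1+g^2)}.$$
Let $g_0\in(1,K)$ solve $2g_0/(1+g_0^2)=\rho_0$. For large $d$ we can choose $g=g_0+O(1/d)$ so that $\rho(\bar\Omega)=\rho_0$.

At iteration $t$, give the edges between layers $s$ and $s+1$ variance $1/K$ if $s+t$ is even, and variance $1$ otherwise. The messages sent from layers with $s+t$ even form a closed subsystem. In it, forward arcs always have variance $1/K$ and gain $g$, and backward arcs always have variance $1$ and gain $1/g$.

Denote forward and backward quantities by $+$ and $-$. Then $P_+(0)=K$ and $P_-(0)=g^2$. With the previous messages used in $Q_\pm$, the updates are
$$Q_+=1+dP_++(d-1)P_-,\qquad Q_-=1+(d-1)P_++dP_-,$$
$$P_+=\frac1{1/K+g^2/Q_+},\qquad P_-=\frac{g^2}{1+1/Q_-}.$$
For large $d$, induction gives $P_\pm\ge\frac12$. Hence $P_+=K-O(1/d)$ and $P_-=g^2-O(1/d)$, uniformly in $t$.

Take $v=0$ and all $x_i=-1$, so that $y_+(0)=g$ and $y_-(0)=1/g$. By (6), the errors stay positive, and each iteration multiplies $\min\{y_+/g,\ gy_-\}$ by at least
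$$\frac{g(K+1)}{K+g^2}-O(1/d)=1+\frac{(g-1)(K-g)}{K+g^2}-O(1/d).$$
This exceeds one for large $d$. The estimation errors at the receiving nodes are positive combinations of $y_+$ and $y_-$, with weights bounded away from zero. They therefore diverge exponentially. ∎

**Remark 3.** Variances within a fraction $\delta$ of their nominal values have spread at most $K=(1+\delta)/(1-\delta)$. The condition in Theorem 2(i) then reads
$$\delta\le\sqrt{\frac{1-\rho(\bar\Omega)}{1+\rho(\bar\Omega)}} .$$
For instance, $\rho(\bar\Omega)=0.98$ tolerates changes of $\pm10\%$. By part (ii), whose networks have large degree, no positive tolerance holds for all networks. The same networks diverge without any change in time if forward arcs always use $1/K$ and backward arcs always use $1$.

**Rate of Divergence**

A *cover* of the network is a connected graph with a map onto $\mathcal G$ that is bijective on the edges at each node. Its coefficients and nominal variances are copied from $\mathcal G$. A cover is locally indistinguishable from the original network. Define
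$$\Lambda=\inf_{q\ge2}\ \rho(N_{q-2})^{1/q}.$$

**Theorem 3.** Suppose $\mathcal G$ has at least two cycles.

(i) On the network and on each of its finite covers, $\limsup_t\|\hat x(t)\|^{1/t}\le\Lambda$ for every bounded schedule and every $z$.

(ii) If $1<r<\Lambda$, some periodic agreed schedule on some finite cover diverges at rate $r$.

*Proof.* Reversing a closed walk inverts its gain. Pairing closed walks with their reverses gives $\operatorname{tr}N_s^k\ge\operatorname{tr}N_0^k$, and therefore
$$\rho(N_s)\ge\rho(N_0)\ge1\qquad(s\in\mathbb R).\tag{11}$$

(i) Walks ending in a given arc lift uniquely to a cover, so $\rho(N_s)$ is the same on all finite covers. Apply Lemma 2 to (6) with $x=0$ and $v=z$, and use (11).

(ii) Fix arcs $e_{-1}\prec e_0\prec e_1$ in the core. Call a walk a *loop* if it starts with $e_1$ and ends with $e_{-1},e_0$. Fix an orientation of each edge. The *class* $\chi\in\mathbb Z^p$ of a walk lists its net number of traversals of each edge. The class determines the gain, which we write $\gamma(\chi)$. Let $m_L(\chi)$ be the number of loops of length $L$ and class $\chi$.

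We claim that some pair $(L,\chi)$ satisfies
$$|\gamma(\chi)|>r^L,\qquad m_L(\chi)>\gamma(\chi)^2.\tag{12}$$

Let $\mathcal K$ be the closure of the set of points $(\ell,\sigma)$ with $\ell=L^{-1}\log|\gamma(\chi)|$ and $\sigma\le L^{-1}\log m_L(\chi)$, over all pairs with $m_L(\chi)\ge1$. Loops can be concatenated, so $\mathcal K$ is convex. Also $\sigma\le\log(2p)$ on $\mathcal K$.

The non-backtracking matrix of a connected graph of minimum degree at least two, other than a cycle, is irreducible [13]. This applies to the core, which contains all closed walks. Hence the sum of $|\gamma(\pi)|^s$ over the loops of length $L$ has upper exponential growth rate $\rho(N_s)$. There are at most $(2L+1)^p$ classes, so
$$\log\rho(N_s)\le\sup_{\mathcal K}(\sigma+s\ell).\tag{13}$$

If (12) never holds, then $\mathcal K$ misses the open convex set $\{\ell>\log r,\ \sigma>2\ell\}$. Separation gives $\alpha,\alpha'\ge0$, not both zero, with
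$$\alpha(\ell-\log r)+\alpha'(\sigma-2\ell)\le0\quad\text{on }\mathcal K.$$
Suppose $\alpha'>0$ and put $q=\alpha/\alpha'$. Then (13) gives $\rho(N_{q-2})\le r^q$. For $q\ge2$ this implies $\Lambda\le r$. For $q<2$, (11) gives $\rho(N_0)\le r^2$, and again $\Lambda\le r$.

If $\alpha'=0$, then (13) gives $\rho(N_s)\le2p\,r^s$ for $s\ge0$. Letting $q\to\infty$ yields $\Lambda\le r$ once more. This contradiction proves (12).

Fix such a pair and let $J=2L+1$. Take nodes $(i,w)$, with $i$ a node of $\mathcal G$ and $w\in(\mathbb Z/J\mathbb Z)^p$. For each arc $e=(i\to j)$, join $(i,w)$ to $(j,w+\chi_e)$, where $\chi_e$ is the class of $e$. Let $o$ be the end node of $e_0$. The component containing $(o,0)$ is a finite cover.

For $k=0,\dots,J-1$, form a block of $L$ gates:

- the first gate is the lift of $e_1$ leaving $(o,k\chi)$;
- the next $L-3$ gates contain all edges;
- the last two gates are the lifts of $e_{-1},e_0$ that lead to $(o,(k+1)\chi)$.

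Classes of walks of length $L$ that are congruent modulo $J$ are equal. So each block admits exactly the lifts of the loops of length $L$ and class $\chi$. The $J$ blocks close up into a gate sequence of length $JL$ with
$$\lambda=\big(m_L(\chi)/\gamma(\chi)^2\big)^J>1,\qquad|\mu|/\lambda=|\gamma(\chi)|^J>r^{JL}.$$
Lemma 3 completes the proof. ∎

**Remark 4.** Taking $q=2$ shows that $\Lambda\le\sqrt{\Delta-1}$, where $\Delta$ is the maximum degree, however large the gains are. We do not claim that $\Lambda$ is attained on $\mathcal G$ itself.

## 4 Example

Take two triangles, $\{0,1,2\}$ and $\{0,3,4\}$, with an anchor at any one node. The edge $\{1,2\}$ measures $x_2-1.2\,x_1$, and the other five edges measure plain differences. By [1], the algorithm converges to the WLS estimate for every fixed choice of variances.

Consider the six gates
$$\{20\},\quad\{03,34,40\},\quad\{03,34,40\},\quad\{03,34,40\},\quad\{01\},\quad\{12\},$$
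with $e_0=(1\to2)$. They admit two walks of length six, which pass round the second triangle in opposite directions. Both have gain $1.2$, so $\lambda=2/1.44>1$ and $\mu/\lambda=1.2$.

The second triangle doubles the information of the message and leaves its error unchanged. The first divides the information by $1.44$ and multiplies the error by $1.2$. The message thus stays confident enough to override the anchor while its error grows. By Lemma 3, every rate between $1$ and $1.2^{1/6}$ is reached by a periodic agreed schedule.

The same gates give divergence for any gain in $(1,\sqrt2)$ in place of $1.2$. If the gain is exactly $1$, or if any one edge is deleted, Theorem 1(i) gives stability under every bounded schedule.

## 5 Conclusion

For scalar networks, convergence of the distributed WLS algorithm for every fixed choice of variances does not imply stability when the variances change. Stability under all bounded changes holds exactly for balanced networks and for graphs with at most one cycle. For general networks we have found the best tolerance in terms of $\rho(\bar\Omega)$ and the worst rate of divergence over finite covers.

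Our divergent schedules are designed for the purpose. Whether a particular residual-based rule, such as Huber reweighting, can destabilise a scalar network remains open. So does the corresponding classification for vector variables.
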